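# A Short Proof of the Error Bound for Monte Carlo Efficient Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo efficient influence functions (MC-EIF) replace an analytic derivation with simulation. Agrawal, Witty, Zane and Bingham (2024) showed that, with $p$ parameters and $M$ simulated points, the resulting error is of order $\sqrt{p\log p/M}$. Their proof invokes a concentration theorem for precision matrices. This note proves the bound from first principles in about a page. The main step is an elementary inequality that controls the norm of a symmetric matrix by one average of its quadratic form. The proof uses no nets, entropy duality or previously established concentration theorem. It gives explicit constants and covers all evaluation points at once.

## 1. Introduction

In a parametric model, the efficient influence function (EIF) depends on the inverse Fisher information, which is seldom available in closed form. MC-EIF (Agrawal et al., 2024) inverts a simulated Fisher matrix in its place. The main guarantee for the method, Theorem 3.8 of that paper, bounds the resulting error.

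The difficulty in that theorem is to control the simulated matrix in every direction when $M$ is only a constant multiple of $p$. The original proof delegates this to Theorem 10 of Kereta and Klock (2021). Quoting a covariance concentration theorem instead would leave the same difficulty inside a different citation.

**Contributions.** We give a complete proof based on one deterministic inequality. If $A$ is a symmetric $p\times p$ matrix and $u$ is uniform on the unit ball, then

$$
\cosh(\|A\|/3)\le 3^p\,\mathbb E_u\cosh(u^TAu). \tag{1}
$$

In our application $u^TAu$ is a sum of independent centered squares, so the sub-Gaussian assumption bounds the expected right-hand side directly. Beyond basic linear algebra, we use only Jensen's inequality, Markov's inequality and Tonelli's theorem. We recover the original rate, sample-size threshold and failure probability.

**Outline.** Section 1.1 credits earlier arguments, and Section 2 sets up the problem. Section 3 states the theorem, and Section 4 applies it to the one step estimator. Appendix A contains the proofs. Appendix B compares them with known ones, and Appendix C discusses the sub-Gaussian convention.

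### 1.1. Related Work

Concentration of sub-Gaussian sample covariance matrices is classical, and we claim no new rate. The textbook proof combines a net of the sphere with Bernstein's inequality (Vershynin, 2018, Theorem 4.6.1). Replacing the net by an average is also an established idea. Catoni (2016) and Oliveira (2016) smooth quadratic forms within PAC-Bayesian arguments. Liu, Power and Chen (2025) average moment generating functions over spheres, and Bahmani (2025) averages moments over random directions.

The closest earlier argument is that of Zhivotovskiy (2024, Proposition 2), who applies a PAC-Bayesian lemma to a bilinear form smoothed over two balls. The use of a small ball inside a larger one is due to that work. Our simplification is to smooth the quadratic form with a single vector and absorb the resulting bias into $\|A\|$, much as the net proof absorbs its discretization error. The other steps below are standard: whitening, the power series estimate behind Bernstein's inequality, and inversion near the identity.

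## 2. Problem Statement

### 2.1. The EIF and Its Approximation

**Notation.** Let $p_\phi$ be a density on $\mathbb R^D$ with parameter $\phi\in\mathbb R^p$, and let $\psi(\phi)\in\mathbb R^L$ be the target. Fix $\phi$. Write $s(x)=\nabla_\phi\log p_\phi(x)$ for the score, $G\in\mathbb R^{L\times p}$ for the Jacobian of $\psi$, and $\hat G_M$ for an estimate of $G$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\mathrm{Id}$ is the identity matrix.

For independent draws $x,x_1,\dots,x_M$ from $p_\phi$, set

$$
I(\phi)=\mathbb E[s(x)s(x)^T],\qquad \hat I_M(\phi)=\frac1M\sum_{m=1}^M s(x_m)s(x_m)^T .
$$

The EIF (Tsiatis, 2006, Theorem 3.5) and its Monte Carlo approximation are

$$
\varphi_\phi(x^*)=G\,I(\phi)^{-1}s(x^*),\qquad
\hat\varphi_{\phi,M}(x^*)=\hat G_M\,\hat I_M(\phi)^{-1}s(x^*).
$$

We take these formulas as definitions. As in the original proof, let $\tilde x=s(x)/\sqrt D$ and $\Sigma=I(\phi)/D$.

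### 2.2. The Problem: The Worst Direction Is Random

In a fixed direction, the error of $\hat I_M(\phi)$ is an average of independent scalars. Inverting the matrix requires control of the direction with the largest error, and that direction depends on the sample. Inequality (1) exchanges it for a direction drawn independently of the sample, at the price of a factor $3^p$.

## 3. Theoretical Guarantee for MC-EIF

The four conditions below correspond to Assumptions 3.1–3.3, 3.5, 3.6 and 3.7 of Agrawal et al. (2024), respectively.

**Assumption 3.1.** The maps $\phi\mapsto p_\phi(x)$ and $\phi\mapsto\psi(\phi)$ are differentiable, and $I(\phi)$ is invertible.

**Assumption 3.2.** The normalized score is sub-Gaussian with parameter $C_1$, in the sense that

$$
\mathbb E\exp\big((u^T\Sigma^{-1/2}\tilde x)^2/C_1\big)\le 2\qquad\text{whenever }\|u\|\le1 .
$$

In Orlicz notation this reads $\|\Sigma^{-1/2}\tilde x\|_{\psi_2}^2\le C_1$. The original assumption leaves the convention unstated, but this is exactly the inequality used in the last display of the original proof. Appendix C shows that the theorem would be false without the factor $\Sigma^{-1/2}$. Taking a unit vector $u$ and using $e^y\ge1+y$ shows that $C_1\ge1$.

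**Assumption 3.3.** We have $\|G\|_F\le C_2$, and $\|s(x^*)/D\|\le C_3$ for every $x^*\in\mathbb R^D$.

**Assumption 3.4.** For all $M>C_\psi$ and $\epsilon>0$,

$$
\mathbb P\left(\|G-\hat G_M\|_F>\sqrt{\frac{p\log p+\epsilon}{M}}\right)\le e^{-\epsilon}.
$$

The original paper also assumes a bound on $\|\hat G_M\|_F$, which we do not need. The estimate $\hat G_M$ may depend on $x_1,\dots,x_M$ in any way.

**Theorem 3.5** (Theorem 3.8 of Agrawal et al. (2024), with explicit constants). *Under Assumptions 3.1–3.4, let $C_4=C_3(36C_1C_2+2)$ and $C_5=324$. Let $\epsilon>0$ and $M>\max\big(C_5(p+\epsilon)C_1^2,\,C_\psi\big)$. Then, with probability at least $1-2e^{-\epsilon}$, the matrix $\hat I_M(\phi)$ is invertible and*

$$
\sup_{x^*\in\mathbb R^D}\|\varphi_\phi(x^*)-\hat\varphi_{\phi,M}(x^*)\|
\le C_4\,\lambda_{\max}(\Sigma^{-1})\sqrt{\frac{p\log p+\epsilon}{M}} . \tag{2}
$$

The proof is in Appendix A.1.

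## 4. A Consequence for Efficient Inference

Fix an initial estimate $\hat\phi$. The one step estimator $\hat\theta$ adds to $\psi(\hat\phi)$ the average of $\varphi_{\hat\phi}$ over $N/2$ held-out points. Let $\hat\theta_M$ be the same estimator computed with $\hat\varphi_{\hat\phi,M}$.

**Proposition 4.1.** *Suppose the hypotheses of Theorem 3.5 hold at $\hat\phi$, and $M\ge N(p\log p+\epsilon)$. Then, with probability at least $1-2e^{-\epsilon}$,*

$$
\|\hat\theta_M-\hat\theta\|\le C_4\,\lambda_{\max}(\Sigma^{-1})/\sqrt N .
$$

Proposition 4.1 of Agrawal et al. (2024) also requires $p\gtrsim\log N$, to pay for a union bound over the held-out points. Since (2) is uniform in $x^*$, that condition can be dropped.

## 5. Conclusion

The MC-EIF error bound follows from an average over a ball, a scalar power series, and the inversion of a matrix close to the identity. In the analysis of the Fisher matrix, the dimension enters only through the volume ratio $3^p$.

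## A. Proofs

### A.1. Proof of Theorem 3.5

**Lemma A.1.** *Let $A$ be a real symmetric $p\times p$ matrix, and let $u$ be uniform on the unit ball of $\mathbb R^p$. Then $\cosh(\|A\|/3)\le3^p\,\mathbb E_u\cosh(u^TAu)$.*

*Proof.* Choose a unit vector $v$ with $|v^TAv|=\|A\|$, and put $w=(2v+u)/3$. Since $\mathbb E_u u=0$,

$$
\big|\mathbb E_u\,w^TAw\big|=\Big|\tfrac49v^TAv+\tfrac19\mathbb E_u\,u^TAu\Big|\ge\tfrac49\|A\|-\tfrac19\|A\|=\tfrac13\|A\| .
$$

The vector $w$ is uniform on a ball of radius $1/3$ inside the unit ball, so its density is at most $3^p$ times that of $u$. By Jensen's inequality,

$$
\cosh(\|A\|/3)\le\mathbb E_u\cosh(w^TAw)\le3^p\,\mathbb E_u\cosh(u^TAu).\qquad\square
$$

*Proof of Theorem 3.5.* Define

$$
z_m=\frac{\Sigma^{-1/2}s(x_m)}{\sqrt D},\qquad
S=\frac1M\sum_{m=1}^Mz_mz_m^T,\qquad
r=\sqrt{\frac{p+\epsilon}{M}},\qquad
A=\frac{Mr}{C_1}(S-\mathrm{Id}).
$$

Then $\mathbb ES=\mathrm{Id}$. The condition on $M$ gives $9C_1r\le1/2$, and in particular $r\le1$.

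**One direction.** Fix $u$ with $\|u\|\le1$ and let $Y_m=(u^Tz_m)^2/C_1$, so that $u^TAu=r\sum_m(Y_m-\mathbb EY_m)$. We have $Y_m\ge0$ and, by Assumption 3.2, $\mathbb Ee^{Y_m}\le2$. Since $r\le1$,

$$
\mathbb Ee^{\pm rY_m}\le1\pm r\,\mathbb EY_m+r^2\sum_{k\ge2}\frac{\mathbb EY_m^k}{k!}
\le1\pm r\,\mathbb EY_m+r^2\le e^{\pm r\mathbb EY_m+r^2}.
$$

Independence gives $\mathbb E\cosh(u^TAu)\le e^{Mr^2}=e^{p+\epsilon}$.

**All directions.** By Lemma A.1 and Tonelli's theorem, $\mathbb E\cosh(\|A\|/3)\le3^pe^{p+\epsilon}$. Markov's inequality now yields

$$
\mathbb P\big(\|S-\mathrm{Id}\|>9C_1r\big)=\mathbb P\big(\|A\|/3>3(p+\epsilon)\big)
\le\frac{3^pe^{p+\epsilon}}{\tfrac12e^{3(p+\epsilon)}}\le e^{-\epsilon}, \tag{3}
$$

where the last step uses $2\cdot3^p\le6^p\le e^{2p}$.

**Inversion.** Let $\rho=\sqrt{(p\log p+\epsilon)/M}$. By (3) and Assumption 3.4, with probability at least $1-2e^{-\epsilon}$ we have both $\|S-\mathrm{Id}\|\le9C_1r\le1/2$ and $\|G-\hat G_M\|_F\le\rho$. On this event $S$ is invertible, with

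$$
\|S^{-1}\|\le2,\qquad\|\mathrm{Id}-S^{-1}\|=\|S^{-1}(S-\mathrm{Id})\|\le18C_1r .
$$

Hence $\hat I_M(\phi)=D\,\Sigma^{1/2}S\,\Sigma^{1/2}$ is invertible too, and for every $x^*$,

$$
\varphi_\phi(x^*)-\hat\varphi_{\phi,M}(x^*)
=\Big[G\,\Sigma^{-1/2}(\mathrm{Id}-S^{-1})+(G-\hat G_M)\Sigma^{-1/2}S^{-1}\Big]\Sigma^{-1/2}\,\frac{s(x^*)}{D}.
$$

By Assumption 3.3, this vector has norm at most $C_3\lambda_{\max}(\Sigma^{-1})(18C_1C_2r+2\rho)$.

Finally, we may assume $\epsilon>1/2$, since otherwise $1-2e^{-\epsilon}<0$. The inequality $p\le p\log p+1$ then gives $p+\epsilon\le p\log p+3\epsilon$. Thus $r\le2\rho$, and (2) follows. $\square$

### A.2. Proof of Proposition 4.1

The difference $\hat\theta_M-\hat\theta$ is an average of values of $\hat\varphi_{\hat\phi,M}-\varphi_{\hat\phi}$, so its norm is at most the supremum in (2). Now use $M\ge N(p\log p+\epsilon)$. $\square$

## B. So, What's Simpler?

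The original proof combines Orlicz norm estimates with the precision matrix theorem of Kereta and Klock (2021), whose analysis in turn rests on a covariance bound (their Lemma 2). One can shorten it by quoting a bound of the form (3) and then running the inversion step above. The relevant comparison is therefore between proofs of (3).

| Proof of a bound like (3) | Fixed directions | Passage to all directions |
|---|---|---|
| Vershynin (2018), Theorem 4.6.1 | Squaring and centering rules for Orlicz norms; Bernstein's inequality | Construction of a net; packing bound on its size; approximation lemma; union bound |
| Zhivotovskiy (2024), Proposition 2 | Product and centering rules for Orlicz norms; a sub-exponential moment lemma | Entropy duality; PAC-Bayesian lemma; relative entropy of a pair of smoothing vectors |
| Bahmani (2025), Theorem 3 | Symmetrization; Latała's moment inequality | Variational moment lemma; Gaussian norm moments; anti-concentration of Gaussian quadratic forms |
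| This note | One power series | Lemma A.1, which is one use of Jensen's inequality |

Two choices account for the savings over the closest of these, Zhivotovskiy's proof.

1. **One smoothing vector suffices.** A second independent vector would make the smoothing unbiased, but the bias is at most $\|A\|/9$ and can be absorbed. With one vector the summands are squares, which are exactly the variables controlled by Assumption 3.2. No rules for Orlicz norms are then needed.
2. **The density ratio is bounded.** The change of measure is therefore a pointwise comparison of densities, and entropy plays no role.

The resulting constant in (3) is $9$, where that proposition has $52$. The methods of Zhivotovskiy and Bahmani also give effective-rank bounds, which Lemma A.1 does not. Theorem 3.5 does not need them, because the whitened score has effective rank $p$.

## C. Conventions in the Assumptions

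This appendix is not used in the proofs. It explains why Theorem 3.5 is the original statement at full strength.

**Standardization is necessary.** Suppose Assumption 3.2 bounded only $\|\tilde x\|_{\psi_2}$. Take $p=D=L=1$, let $f$ be the standard normal density, and for $a>0$ put

$$
h(x)=\operatorname{sign}(x)\mathbf 1\{|x|>a\},\qquad p_\phi=(1+\phi h)f\quad(|\phi|<1/2),\qquad\psi(\phi)=\phi,\qquad\hat G_M=1 .
$$

At $\phi=0$ the score is $h$, which is bounded by $1$. The weakened assumption and all the others therefore hold with constants independent of $a$. Here $\Sigma=q:=\mathbb P(|x|>a)$, and $\hat I_M(0)=0$ with probability $(1-q)^M$.

For $\epsilon=1$ and any fixed $M$, this probability exceeds $2e^{-\epsilon}$ once $a$ is large, so MC-EIF is undefined too often. A pseudoinverse does not help. On the same event, the error at any $x^*>a$ is then $1/q=\lambda_{\max}(\Sigma^{-1})$, which violates the bound whenever $M>C_4^2$.

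**Other parameterizations.** If one knows only that $\|\tilde x\|_{\psi_2}\le K$, then Theorem 3.5 applies with $C_1=K^2\lambda_{\max}(\Sigma^{-1})$. If $C_1$ is taken to bound the standardized Orlicz norm rather than its square, apply the theorem with $C_1^2$. Since $C_1$ is a universal constant in the original statement, this second change affects only the universal constants $C_4$ and $C_5$.

**Centering.** The original statement writes $\Sigma=\operatorname{cov}(\tilde x)$, and its proof identifies this with $I(\phi)/D$, as holds when the score has mean zero. Our proof does not need the mean to vanish. In general $\Sigma_0=\operatorname{cov}(\tilde x)\preceq\Sigma$, so Assumption 3.2 for $\Sigma_0$ implies it for $\Sigma$, and $\lambda_{\max}(\Sigma^{-1})\le\lambda_{\max}(\Sigma_0^{-1})$. The theorem therefore holds under either definition.
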